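# Sharp Rates for Laplacian Learning on an Augmentation Graph, and a Reweighting That Makes Them Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-rate bounds for Laplacian regularization on a data-augmentation graph have the form $C\cdot\mathrm{cut}/n$, where $n$ is the number of labels and the cut is the weight of augmentation edges joining different classes. The factor $C$ hides a kernel trace or a resistance diameter. We ask how large it has to be. For label propagation on $m$ nodes with randomly placed labels, the answer is $m/n$: over connected unit-weight graphs, the worst-case error is $\Theta(\min\{1,\mathrm{cut}\cdot m/n^2\})$. The upper bound extends to weighted graphs and assumes no spectral gap, diameter bound or class balance. It is the square of the rate obtainable from earlier analyses. Tuning does not remove the dependence on $m$. On a tree with two cut edges, every choice of ridge and regularization weight has constant error with $m^{1/2-o(1)}$ labels. Reweighting the edges does remove it. Every connected unit-weight graph has edge weights, independent of the labels and their positions, under which label propagation has error at most $(1+7\,\mathrm{cut})/n$ for every labeling.

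## 1. Introduction

Data augmentation turns an unlabeled pool into a graph, in which two points are joined when they are likely views of a common seed. If few edges join different classes, a few labels should determine the rest. Oberman (2026) formalizes this using the stability analysis of Johnson and Zhang (2007). He states a multiplicative bound $(C/n)(1+R_{\mathrm{DA}}(y))$ for Laplacian regularization, where $R_{\mathrm{DA}}(y)$ is proportional to the cut of the labeling $y$. In his planted-partition experiment the classification error follows this form and has no floor.

The factor $C$ contains the trace of the graph kernel. That is harmless when the classes are well-connected clusters, but augmentations can also link a class through long chains of small changes. On general connected unit-weight graphs with $m$ nodes, existing bounds for Laplacian methods give error of order $\sqrt{m\cdot\mathrm{cut}}/n$ (Section 6). When a fixed percentage of the pool is labeled, this is the slow rate $\sqrt{\mathrm{cut}/n}$. So is the multiplicative law a property of the algorithm, or only of favorable graphs?

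We show that the law holds on every graph, with $C$ of the order of the reciprocal of the labeled fraction, and that this order is exact. We then show that this factor comes from the edge weights and disappears when they are chosen differently.

**Contributions.**

- **The sharp rate of label propagation (Theorems 2 and 3).** The expected error is $O(\mathrm{cut}\cdot m/n^2)$. There is a matching lower bound, jointly in the pool size, the label count and the cut.
- **A lower bound for every tuning (Theorem 4).** Squared-loss Laplacian regularization can need $m^{1/2-o(1)}$ labels when the cut is two and the pure components are balanced. This holds even if both of its parameters are chosen after seeing the test labels.
- **A reweighting with the fast rate (Theorem 5).** One set of edge weights gives error $O((1+\mathrm{cut})/n)$ for all labelings at once. Vertex-transitive graphs need no reweighting (Proposition 6).

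**Consequences.** (i) *A fixed labeled fraction gives a fast rate*, with no balance assumption. (ii) *A fixed label count does not.* In the worst case, the number of labels needed grows as the square root of the pool size. (iii) *The cut alone does not predict the error.* On two graphs with the same size and cut, the errors of label propagation can differ by a factor of order $m/n$.

## 2. Setup and notation

The augmentation graph has a node set $V$ of size $m$ and symmetric weights $w_{uv}\ge0$. Its edges are the pairs of distinct nodes with positive weight, and $L$ is its combinatorial Laplacian. For a labeling $y:V\to\{1,\dots,K\}$, let $D(y)$ be the set of edges whose endpoints have different labels, and put
$$\mathrm{cut}(y)=\sum_{e\in D(y)}w_e .$$

**Transductive data.** Labels are revealed on a uniformly random set $S$ of size $n$, with $1\le n<m$. We write $p=n/m$. The error $\mathrm{err}$ is the fraction of $V\setminus S$ that is misclassified. Our upper bounds count ties as errors, and our lower bounds do not.

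### 2.1 The algorithms

*Laplacian regularization*, with ridge $\alpha\ge0$ and weight $\lambda>0$, predicts the largest coordinate of the minimizer of
$$\frac1n\sum_{i\in S}\|g(i)-e_{y_i}\|^2+\lambda\sum_{k=1}^K g_k^\top(\alpha I+L)\,g_k,\qquad g:V\to\mathbb R^K. \tag{1}$$
When all degrees are equal, this is the squared-loss algorithm of Oberman (2026), up to a rescaling of $\lambda$.

*Label propagation* (Zhu et al., 2003) is the limit $\alpha,\lambda\to0$. Consider the random walk that follows edges in proportion to their weights. The score $f_k(x)$ is the probability that the first node of $S$ visited from $x$ has class $k$.

**Remark (normalization).** Our upper bounds count every unlabeled node with $f_{y_x}(x)\le1/2$ as a mistake. By continuity they also hold for (1) when $\alpha$ and $\lambda$ are small enough. With unequal degrees, the degree-normalized Laplacian weights each labeled node by $\deg^{-1/2}$. This multiplies the cut terms in Lemma 1 and Theorem 2 by at most $(1+\sqrt\Delta)/2$, where $\Delta$ is the ratio of the extreme degrees. Our lower bounds apply to the degree-normalized algorithm after adding self-loops that equalize the degrees, which leaves $L$ unchanged.

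### 2.2 The unit in which the cut is measured

Scaling all weights does not change label propagation, so the cut must be compared with another weight. We use the cost of splitting a cluster.

**Definition.** For $\sigma>0$, a *$\sigma$-partition* is a partition of $V$ such that every division of a piece into two nonempty parts has weight at least $\sigma$ between the parts. We write $q$ for the number of pieces.

Singleton pieces are allowed, and a piece may contain several classes. A connected unit-weight graph has a $1$-partition with $q=1$.

## 3. An upper bound on every graph

Write $R(x,A)$ for the effective resistance between a node $x$ and a set $A$. The first result replaces the kernel trace by the resistance from one labeled node to the others.

**Lemma 1 (first-label bound).** *Fix a partition into $q$ pieces, each contained in a connected component. Let $T$ be a uniformly random set of $n+1$ nodes. Call $i\in T$ accompanied if its piece contains another node of $T$. Let $I_u$ be the first node of $T$ visited by an independent walk from $u$, and set*
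$$r(u)=\mathbb E\big[R(I_u,T\setminus\{I_u\});\ I_u\text{ exists and is accompanied}\big].$$
*Then label propagation satisfies*
$$\mathbb E[\mathrm{err}]\le\frac1{n+1}\Big(q+2\sum_{uv\in D(y)}w_{uv}\big(r(u)+r(v)\big)\Big).$$

**Theorem 2 (rate of label propagation).** *For every graph, every $\sigma$-partition with $q$ pieces and every labeling, label propagation satisfies*
$$\mathbb E[\mathrm{err}]\le\frac q{n+1}+\frac{16\,m}{(n+1)^2}\cdot\frac{\mathrm{cut}(y)}{\sigma}. \tag{2}$$

**Reading the bound.** The algorithm does not use the partition, so (2) holds for the best one. The second term is at most $(16/p)\,\mathrm{cut}(y)/(\sigma n)$. This is the multiplicative law, with a constant that depends only on the labeled fraction. The sizes of the pieces and the number of classes do not appear. On well-clustered graphs Lemma 1 gives more: if every piece has resistance diameter at most $\rho$, the error is at most $(q+4\rho\,\mathrm{cut}(y))/(n+1)$.

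**Proof idea.** A node is misclassified only if its walk is likely to cross the cut before reaching a label. By reversibility we may start the walk at the cut instead. By exchangeability, the test node then becomes the first sample point that this walk meets. The walk has seen about $m/n$ nodes by then, and another sample point lies within about $m/n$ further nodes in any spanning tree. Averaging over a packing of trees gives $r(u)=O(m/(\sigma n))$. Full proofs are in Appendix A.

## 4. The dependence on the pool size is necessary

**Theorem 3 (matching lower bound).** *Let $m,n,\kappa$ be positive integers with $20\kappa\le n\le m/400$. There is a unit-weight tree on $m$ nodes and a two-class labeling with $\mathrm{cut}(y)=\kappa$ on which label propagation has*
$$\mathbb E[\mathrm{err}]\ge10^{-6}\min\{1,\kappa m/n^2\}.$$

Together with (2), this determines the worst-case error on connected unit-weight graphs up to a universal constant.

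The parameters in (1) might be expected to help. A large ridge makes each prediction local, and a large $\lambda$ softens the influence of each label. The next result covers every combination.

**Theorem 4 (every tuning).** *There are unit-weight trees indexed by $J\to\infty$, with $m=2^{\Theta(J^2)}$ nodes, and two-class labelings with the following properties. The cut is $2$. The three pure components contain fractions of the nodes tending to $1/5$, $1/5$ and $3/5$. For a number $k=\sqrt m\,e^{-O(\sqrt{\log m})}$, and uniformly over $J\le n\le k$,*
$$\mathbb P\big(\text{algorithm (1) has }\mathrm{err}\ge1/7\text{ for all }\alpha\ge0,\ \lambda>0\big)\to1 .$$

Thus no bound of the form $C(q)(1+\mathrm{cut}(y)/\sigma)/n$ holds for (1), even with balanced components. With the best tuning, the worst-case number of labels needed at cut two is $m^{1/2-o(1)}$, since $O(\sqrt m)$ labels suffice by Theorem 2.

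**Proof idea.** In both theorems one class is a star, whose labels are electrically close to the cut. The other class consists of long branches, whose labels are far from it. Theorem 3 uses a tree whose volume grows with exponent $3/2$, which avoids the logarithmic loss incurred by parallel paths. Theorem 4 attaches two trees to the star. When $\alpha$ is small, the star outvotes a bundle of long paths at their common hub. When $\alpha$ is large, the algorithm behaves like a nearest-neighbor rule. The second tree branches at doubling distances, so the nearest labels to most of its long branches belong to the star.

## 5. Reweighting the edges restores the fast rate

Johnson and Zhang normalize the Laplacian by rescaling nodes. Rescaling edges is enough to remove the factor $m/n$ on every graph.

**Theorem 5 (label-independent reweighting).** *Fix a graph, a label count $n$ and a $\sigma$-partition with $q$ pieces. There are new edge weights, positive on the edges inside pieces and zero between pieces, such that label propagation with these weights satisfies, for every labeling $y$,*
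$$\mathbb E[\mathrm{err}]\le\frac q{n+1}+\frac7n\cdot\frac{\mathrm{cut}(y)}\sigma. \tag{3}$$
*The new weights depend on neither $y$ nor $S$. The cut in (3) is measured in the original weights.*

**Interpretation.** On the trees of Theorem 4, the error falls from a constant to at most $15/n$. Prediction still takes one linear solve per class on the same edges. The order $\mathrm{cut}/n$ is the familiar optimal rate for unions of intervals on a path, so no learner improves it on all graphs.

**Proof idea.** Let every node send a unit electrical current to $S$. The *load* of an edge is the expected sum of the absolute values of these currents on it. The expected number of mistakes is at most twice the load on the cut. For any weights, a counting argument finds one edge with load $O(w_e/(\sigma p))$. The same argument works after contracting any set of edges. This is the boundary condition of the Knaster–Kuratowski–Mazurkiewicz lemma, which then gives weights under which all edges have small load simultaneously.

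Symmetry can equalize the loads without any change of weights.

**Proposition 6 (homogeneous graphs).** *On a connected vertex-transitive unit-weight graph, label propagation has $\mathbb E[\mathrm{err}]\le4\,\mathrm{cut}(y)/(n+1)$. If the graph is also edge-transitive, of degree $d$, the bound improves by a factor $d$.*

## 6. Related work

### 6.1 Bounds for Laplacian learning

The bounds of Belkin et al. (2004) depend on a spectral gap. Those of Johnson and Zhang (2007) and Oberman (2026) depend on the diagonal of the kernel. Pukdee et al. (2023) bound the error through the geometry around a given labeled set.

On geometric graphs, Nadler et al. (2009) show that the scores degenerate as the pool grows, and Calder et al. (2020) quantify the labeling rates at which this happens. Calder and Slepčev (2020) correct that degeneracy by reweighting edges near the labeled points. The weights in Theorem 5 are fixed before those points are drawn and require no geometric model.

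### 6.2 Random walks and electrical routing

Exchanging the test point with a sample point is the leave-one-out device of Haussler et al. (1994). The $p^{-2}$ behavior is analogous to the theorem of Barnes and Feige (1996) that a walk discovers $k$ edges in expected time $O(k^2)$, although we do not use that theorem. Our loads are a version of the congestion of electrical routing (Kelner and Maymounkov, 2011). Goranci et al. (2024) reduce congestion by mixing the routings of many reweightings. Theorem 5 uses a single reweighting, for a random set of sinks.

### 6.3 Closest prior results

Herbster (2008) proves an online mistake bound of order $N(\rho)+\rho\,\mathrm{cut}(y)$, where $N(\rho)$ is a covering number in the resistance metric. Herbster and Lever (2009) obtain such a bound for minimum-seminorm interpolation, which includes label propagation. The resistance-diameter consequence of Lemma 1 is a fixed-sample-size counterpart of these results.

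On connected unit-weight graphs $N(\rho)=O(m/\rho)$, so online-to-batch conversion gives error $O(\sqrt{m\cdot\mathrm{cut}}/n)$, averaged over sample sizes up to $n$. Optimizing the ridge in the Johnson–Zhang bound on a path gives the same order. To our knowledge this was the best general rate for these algorithms. It already shows that $O(\sqrt{m\cdot\mathrm{cut}})$ labels give small constant error. Theorem 2 squares the rate beyond that point.

Herbster, Lever and Pontil (2008) use an "octopus" graph to force order $\sqrt m$ mistakes from Laplacian interpolation when an adversary chooses which nodes are labeled. We borrow this shape for one part of Theorem 4. Our lower bounds hold for random labels, give the full dependence on $(m,n,\mathrm{cut})$ for label propagation, and cover all tunings of (1).

Bounds nearly proportional to the cut are known for other algorithms. Herbster, Lever and Pontil (2008) and Cesa-Bianchi et al. (2013) replace the graph by a path built from a spanning tree, and Hanneke (2006) measures the cut relative to the minimum cut. What Theorem 5 adds is that label propagation attains the fast rate on the original edges.

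## 7. Discussion

**Comparing augmentations.** Lemma 1 charges each crossing edge its weight times a resistance between labels. Between two pipelines with the same cut, it therefore favors the one that connects each class through short, parallel routes.

**What tuning can change.** Validation over $(\alpha,\lambda)$ cannot overcome Theorem 4, because different parts of the graph require incompatible values of $\alpha$. Edge weights can adapt to each part separately.

**Limitations.** Theorem 5 is an existence result, and we do not know whether its weights can be found in polynomial time. The lower bounds use specially built trees and do not describe typical image graphs. Theorem 4 concerns squared loss, does not cover arbitrary node rescalings, and leaves a factor $e^{O(\sqrt{\log m})}$ between its label count and that of Theorem 2.

## Appendix A. Proofs

### A.1 Four standard tools

For $A\subset V$, let $U$ be the union of the components that meet $A$. The Green function $G_A$ is the inverse of the principal submatrix of $L$ on $U\setminus A$, extended by zero. It is symmetric. Let $H_A(x,a)$ be the probability that the walk from $x$ first meets $A$ at $a$, counting time zero. The first two facts are in Lyons and Peres (2016, Chapters 2 and 4).

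**(F1) Green function.** For $x\in U$, the expected number of steps from $u$ to $v$ before the walk from $x$ meets $A$ is $w_{uv}G_A(x,u)$. For $x\in U\setminus A$,
$$G_A(u,x)=H_{A\cup\{x\}}(u,x)\,R(x,A).$$
Moreover, $R(x,A)\le\sum_e\theta_e^2/w_e$ for every unit flow $\theta$ from $x$ to $A$.

**(F2) Currents.** The unit current from $x\in U$ to $A$ is the expected signed indicator of the loop-erased walk from $x$ to $A$. In particular, it is at most one in absolute value on every edge, and it delivers $H_A(x,a)$ to $a\in A$.

**(F3) Tree packing** (Tutte, 1961; Nash-Williams, 1961). If every cut of a weighted graph has weight at least $\sigma$, there is a random spanning tree that contains each edge $e$ with probability at most $2w_e/\sigma$.

**(F4) KKM lemma** (Knaster et al., 1929). Let $(C_e)_{e\in E}$ be closed subsets of the probability simplex on a finite set $E$. If every point $t$ belongs to some $C_e$ with $t_e>0$, then $\bigcap_eC_e\ne\emptyset$.

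We also use that the first element of a uniformly random $j$-subset of a list of length $N$ has expected position $(N+1)/(j+1)$.

### A.2 The upper bound (Lemma 1 and Theorem 2)

**Proof of Lemma 1.** Let $X$ be uniform on $V\setminus S$. Then $T=S\cup\{X\}$ is a uniform $(n+1)$-set, and $X$ is uniform on $T$. At most $q$ nodes of $T$ are unaccompanied, so $X$ is unaccompanied with probability at most $q/(n+1)$.

*Step 1: count crossings.* If $X$ is accompanied, its scores sum to one, and a mistake implies $1-f_{y_X}(X)\ge1/2$. A walk that ends in another class crosses $D(y)$. By (F1),
$$1-f_{y_X}(X)\le\sum_{uv\in D(y)}w_{uv}\big(G_S(u,X)+G_S(v,X)\big).$$

*Step 2: exchange the test node.* Condition on $T$ and use (F1) again:
$$\mathbb E[G_S(u,X);\,X\text{ accompanied}]
=\frac1{n+1}\,\mathbb E\sum_{\substack{i\in T\\ \text{accompanied}}}H_T(u,i)\,R(i,T\setminus\{i\})
=\frac{r(u)}{n+1}.$$
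Markov's inequality applied to Step 1 completes the proof. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to show $r(u)\le4m/(\sigma(n+1))$.

*Step 1: from resistance to tree distance.* In each piece draw a tree as in (F3), independently of $T$ and of the walk. For an accompanied node $i$, let $\Pi$ be the tree path from $i$ to a nearest other node of $T$ in its piece. With $T$ and $i$ fixed, put $\pi_e=\mathbb P(e\in\Pi)\le2w_e/\sigma$. Averaging the unit flows along these paths gives a unit flow $\theta$ with $|\theta_e|\le\pi_e$. By (F1),
$$R(i,T\setminus\{i\})\le\sum_e\frac{\pi_e^2}{w_e}\le\frac2\sigma\,\mathbb E_{\rm trees}|\Pi| .$$

*Step 2: reveal the sample in two stages.* Fix the trees and the entire trajectory of the walk from $u$. List $V$ in order of first visit, appending any unvisited nodes. Let $I$ be the first node of $T$ in this list, and let $N$ be the number of nodes before it. Then $I=I_u$ whenever $I_u$ exists, and
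$$\mathbb EN=\frac{m-n-1}{n+2}\le\frac m{n+1}.$$

Given $N$, the set $T\setminus\{I\}$ is a uniform $n$-subset of the remaining $m-N-1$ nodes. Relist those nodes, starting with the ones in the piece of $I$ in order of tree distance from $I$. The position $N'$ of the first node of $T\setminus\{I\}$ has conditional mean $(m-N)/(n+1)$.

If $I$ is accompanied, this first node is a nearest other sample point in the tree. Every node after $I$ on the path to it is among the first $N$ nodes of the first list or the first $N'$ of the second. Hence $|\Pi|\le N+N'$, and
$$r(u)\le\frac2\sigma\,\mathbb E[N+N']\le\frac{4m}{\sigma(n+1)}.\qquad∎$$

### A.3 The matching lower bound (Theorem 3)

*Step 1: the tree.* Let $\ell=4^J$ be the largest power of four with
$$\ell\le\min\Big\{\frac m{100n},\ \sqrt{\frac m{4\kappa}}\Big\}.$$
The hypotheses give $J\ge1$. Put $b=2^J$. Let $A$ be the spherically symmetric tree with root $o$ that has $N_r=b2^j$ nodes at depth $r$ whenever $4^j\le r<4^{j+1}$ and $0\le j<J$. Then
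$$\tfrac12b\sqrt r\le N_r\le b\sqrt r\quad(1\le r<\ell),\qquad\tfrac38\ell^2\le|A|\le\ell^2 .$$

Class 1 consists of $\kappa$ copies of $A$, which use at most $m/4$ nodes. Class 2 is a star on the remaining nodes, with center $z$ and $M\ge m/2$ leaves. Join each root to $z$. The cut is $\kappa$.

*Step 2: three ways to reach a class-1 label.* Fix a copy $A$. Write $|i|$ for depth and $x\wedge i$ for the deepest common ancestor. For $i\ne o$, the walk from $x\in A$ visits $i$ before $o$ with probability $|x\wedge i|/|i|$. The walk from $o$ visits $i$ before $z$ with probability $1/(1+|i|)$. The strong Markov property and a union bound give
$$f_1(x)\le\sum_{i\in S\cap A\setminus\{o\}}\frac{|x\wedge i|}{|i|}+\sum_{i\in S\cap A}\frac1{1+|i|}+f_1(z). \tag{4}$$

*Step 3: average the three terms.* The subtree of a node at depth $r$ has at most $|A|/N_r$ nodes. Therefore
$$\frac1{|A|}\sum_{x\in A}|x\wedge i|\le\sum_{r=1}^{|i|}\frac1{N_r}\le\frac{4\sqrt{|i|}}b .$$
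Averaged over $x$ and $S$, the first term of (4) is at most $p\sum_{r<\ell}4N_r/(b\sqrt r)\le4p\ell$. The second has mean at most $p+p\sum_{r<\ell}N_r/r\le3p\ell$.

Let $n_B$ be the number of labeled leaves of the star. Then $f_1(z)\le\kappa/(\kappa+n_B)$. Vandermonde's identity gives
$$\mathbb E\frac1{1+n_B}\le\frac{m+1}{(n+1)(M+1)}\le\frac2n,$$
so $\mathbb Ef_1(z)\le2\kappa/n$.

*Step 4: count mistakes.* The mean of $f_1(x)$ over $x\in A$ and $S$ is at most $7p\ell+2\kappa/n\le0.17$. In expectation, at least half of class 1 therefore has $f_1<1/2$. These nodes are unlabeled and misclassified. By the maximality of $\ell$,
$$\mathbb E[\mathrm{err}]\ge\frac{\kappa|A|}{2m}\ge\frac3{256}\min\Big\{10^{-4}\frac{\kappa m}{n^2},\ \frac14\Big\}\ge10^{-6}\min\Big\{1,\frac{\kappa m}{n^2}\Big\}.\qquad∎$$

### A.4 The lower bound for every tuning (Theorem 4)

All asymptotics are as $J\to\infty$, uniformly in $n\in[J,k]$, $\alpha$ and $\lambda$.

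*Step 1: the tree.* Put
$$b=2^J,\qquad k=b^J,\qquad s=kb^2,\qquad\ell=kb^5 .$$
A *leg* is a pendant path of $\ell$ nodes. Class 2 is a star with center $z$ and $3k\ell$ leaves. Class 1 consists of two trees attached to $z$.

- The *octopus* has a hub $o$, adjacent to $z$, which carries $k$ legs.
- The *cascade* is made of paths called segments. A top segment of $s$ edges joins $z$ to a level-1 node. For $1\le j\le J$, each level-$j$ node sends $b$ segments of $2^js$ edges to distinct level-$(j+1)$ nodes. Each of the $k$ nodes at level $J+1$ carries one leg.

The segments contain $O(k^2b^3)=o(k\ell)$ nodes. Hence $m=(5+o(1))k^2b^5$, which gives the stated proportions and the stated size of $k$. The cut is two.

*Step 2: a likely event.* Let $n_O$, $n_C$ and $n_B$ count the labels in the octopus, in the cascade and on the leaves of the star. Let $Z$ be the sum of $1/\mathrm{dist}(o,i)$ over the labeled nodes $i$ on octopus legs. Call a level-$(J+1)$ node *clear* if there is no label on the top segment or on any segment sent by one of its ancestors, endpoints included.

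With probability $1-o(1)$, all of the following hold.

- (a) $o,z\notin S$ and $n_O,n_C\le0.21n$. In particular, $n_B\ge0.58n$.
- (b) $Z\le nJ^3/\ell$.
- (c) At least $0.99k$ level-$(J+1)$ nodes are clear.

Part (a) follows from $p\to0$ and Chebyshev's inequality. Parts (b) and (c) follow from Markov's inequality. Indeed, $\mathbb EZ\le pk(1+\ln\ell)=O(nJ^2/\ell)$, and a given node fails to be clear with probability $O(pb^2s)=O(1/b)$. Fix $S$ satisfying (a)–(c). The rest of the proof is deterministic.

*Step 3: the prediction is a weighted vote.* Put $\gamma=1/(\lambda n)$ and $\mathcal G=(\alpha I+L+\gamma\,\mathrm{diag}(1_S))^{-1}$, a matrix with positive entries. The minimizer of (1) satisfies
$$g_2(x)-g_1(x)=\gamma\sum_{i\in S}\epsilon_i\,\mathcal G(x,i),$$
where $\epsilon_i=1$ on class 2 and $\epsilon_i=-1$ on class 1. On an unlabeled leg, $g_2-g_1$ is a positive multiple of its value at the node carrying the leg.

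Root the tree at an unlabeled node $x$ of class 1, and put $\psi=\mathcal G(x,\cdot)/\mathcal G(x,x)$. Let $v\ne x$ have parent $v^-$. Summing the equations for $\psi$ over the subtree of $v$ gives
$$\psi(v^-)-\psi(v)=\sum_{u\text{ in the subtree of }v}\big(\alpha+\gamma1_S(u)\big)\psi(u). \tag{5}$$
Thus $\psi$ is nonincreasing away from $x$, and
$$\psi(i)\le\frac{\psi(i^-)}{1+\alpha+\gamma}\qquad(i\in S), \tag{6}$$
with equality at leaves. Every labeled leaf of the star has weight $\psi_*=\psi(z)/(1+\alpha+\gamma)$. Every other label beyond $z$ has weight at most $\psi_*$.

*Step 4: if $\sqrt\alpha\le1/(kb)$, the octopus fails.* Take $x=o$. For an octopus label $i$ at distance $j$, summing (5) along its leg gives
$$1/\psi(i)\ge1+\gamma j+\alpha j^2/2 .$$
The total weight $P$ of the octopus labels therefore satisfies
$$P\le n_O,\qquad\gamma P\le Z,\qquad\sqrt\alpha\,P\le Z .$$
At $v=z$, identity (5) gives $1-\psi(z)\le\alpha m\psi(z)+\gamma n\psi_*$. Equivalently,
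$$1/\psi_*\le(1+\alpha m)(1+\alpha+\gamma)+\gamma n .$$
Multiplying by $P$, we obtain
$$P/\psi_*\le(1+\alpha)\,n_O+(1+\alpha)\sqrt\alpha\,mZ+(1+\alpha m+n)Z .$$
By (b), $Z=o(1)$ and $\sqrt\alpha\,mZ=O(nJ^3/b)=o(n)$. Hence $P/\psi_*\le0.21n+o(n)$, which is less than $0.37n\le n_B-n_C$.

Class 2 therefore wins at $o$. Every unlabeled octopus leg is misclassified, and there are at least $0.79k$ of them.

*Step 5: if $\sqrt\alpha>1/(kb)$, the cascade fails.* Take $x$ to be a clear node whose leg is unlabeled. Define $\eta>0$ by $\cosh\eta=1+\alpha/2$. Then $e^\eta\ge1+\max\{\alpha,\sqrt\alpha\}$, so $s\eta\ge b/2$.

We claim that any unlabeled segment $v_0,\dots,v_r$, traversed away from $x$, satisfies
$$\tfrac12e^{r\eta}\le\psi(v_0)/\psi(v_r)\le m^2e^{r\eta}. \tag{7}$$
Put $u_i=\psi(v_{r-i})/\psi(v_r)$. Then $u_0=1$ and $u_{i+1}=2\cosh(\eta)u_i-u_{i-1}$. The equation at $v_r$ gives $1+\alpha\le u_1\le m+\alpha\le me^\eta$. Solving the recurrence,
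$$u_r=\cosh r\eta+(u_1-\cosh\eta)\frac{\sinh r\eta}{\sinh\eta}=\frac{u_1\sinh r\eta-\sinh(r-1)\eta}{\sinh\eta}.$$
The first expression is at least $\cosh r\eta$. The second is at most $u_1re^{(r-1)\eta}$. This proves (7).

Let $a$ be the level-$j$ ancestor of $x$. The route from $a$ to $z$ consists of $j$ unlabeled segments of total length $(2^j-1)s$. Let $a'$ be the far end of a segment sent by $a$ that does not lead toward $x$. That segment is unlabeled and has length $2^js$. By (7),
$$\frac{\psi(a')}{\psi(z)}\le2m^{2J}e^{-s\eta}\le2m^{2J}e^{-b/2}\le1$$
for large $J$, because $J\ln m=O(J^3)$ and $b=2^J$.

Every cascade label lies strictly beyond some such $a'$, so by (6) its weight is at most $\psi_*$. The same holds for octopus labels, which lie beyond $z$. Since $n_B>n_O+n_C$, class 2 wins at $x$ and on its leg. There are at least $0.78k$ such legs.

In either case $\mathrm{err}\ge0.78k\ell/m\ge1/7$ for large $J$. ∎

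### A.5 The reweighting (Theorem 5)

Delete the edges between pieces. Fix a piece with at least two nodes, and let $E$ be its edge set. Given positive weights $c=(c_e)_{e\in E}$, let $i_x$ be the unit current from $x$ to the labeled nodes of the piece. Set $i_x=0$ if $x\in S$ or if the piece has no label. The load
$$\Lambda_e(c)=\mathbb E\sum_x|i_x(e)|,$$
where $x$ ranges over the piece, is continuous in $c$.

Suppose the piece has a label. By (F2), $1-f_{y_x}(x)$ is the net flow of $i_x$ out of the class of $x$, so it is at most $\sum_{e\in D(y)\cap E}|i_x(e)|$. Hence
$$\mathbb E[\text{number of mistakes in the piece};\ \text{the piece has a label}]\le2\sum_{e\in D(y)\cap E}\Lambda_e(c). \tag{8}$$

Put $\mu=(m-n)/n$. We will find $c$ such that
$$\Lambda_e(c)\le\tfrac72\,\mu\,w_e/\sigma\qquad\text{for all }e\in E. \tag{9}$$
This suffices. Summing (8) over the pieces and dividing by $m-n$ gives the second term of (3). Pieces without labels contribute at most $q/(n+1)$, as in Lemma 1.

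We also need loads on contracted networks. Divide the piece into *blocks* and contract each block to a vertex. Ground the blocks that meet $S$, and let every node $x$ send a unit current from its block $B(x)$ to the ground. Define loads as before, with load zero on edges inside a block.

**Lemma 7 (one lightly loaded edge).** *For any division into at least two blocks and any positive weights $c$, some edge $e$ between blocks has contracted load at most $3\mu w_e/\sigma$.*

**Proof.** Put $\phi(B)=\mathbb P(S\cap B\ne\emptyset)>0$. By Bernoulli's inequality,
$$1-\phi(B)\le(1-p)^{|B|}\le\frac1{1+|B|/\mu},$$
and hence
$$|B|(1-\phi(B))\le\mu\,\phi(B). \tag{10}$$

From $B(x)$, run the walk on the contracted network forever, independently of $S$. It visits every block. For $B\ne B(x)$, let $A_{x,B}$ be the union of the blocks visited before $B$. Define
$$F(B)=\sum_{x\notin B}\mathbb P(S\cap A_{x,B}=\emptyset).$$

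Fix the trajectory. Conditioning $S$ to avoid $A_{x,B}$ can only increase its chance of meeting $B$, so
$$\phi(B)\,\mathbb P(S\cap A_{x,B}=\emptyset)\le\mathbb P(S\cap A_{x,B}=\emptyset,\ S\cap B\ne\emptyset).$$
For fixed $x$, the events on the right are disjoint as $B$ varies, and each implies $S\cap B(x)=\emptyset$. Averaging over trajectories, summing, and using (10) gives
$$\sum_B\phi(B)F(B)\le\sum_B|B|(1-\phi(B))\le\mu\sum_B\phi(B).$$
Some block $B$ therefore has $F(B)\le\mu$.

Now apply (F2). A loop-erased path from $x\notin B$ uses at most two edges at $B$, and uses none unless $S\cap A_{x,B}=\emptyset$. A path from $x\in B$ uses at most one such edge, and uses none if $B$ is grounded. The total load on the edges leaving $B$ is thus at most
$$2F(B)+|B|(1-\phi(B))\le3\mu .$$
These edges have total original weight at least $\sigma$, so one of them satisfies the claim. ∎

**Proof of (9).**

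*Step 1: a gap in the weights acts as a contraction.* Suppose every edge is either *strong*, with $c_e\ge\bar c$, or *weak*, with $c_e\le\bar c/\Gamma$, where $\Gamma>1$. Take as blocks the connected components of the strong edges, including isolated nodes. We claim that on each weak edge the true load and the contracted load differ by at most $6m^2|E|/\Gamma$.

Fix $x$ and a set $S$ that meets the piece. Let $\varphi$ be the potential of $i_x$, equal to zero on $S$. Every edge carries current at most one, so $\varphi$ varies by at most $m/\bar c$ on a block. Replace $\varphi$ on each block by its value at one representative, chosen in $S$ when possible. Call the result $\bar\varphi$.

This changes the current on each weak edge by at most $2m/\Gamma$. The function $\bar\varphi$ vanishes on grounded blocks. At an ungrounded block $B$, the true net outflow is $1\{x\in B\}$. So $\bar\varphi$ is the potential of the contracted network for sources that differ from the correct ones by at most $4m|E|/\Gamma$ in total. By superposition and (F2), the true and contracted currents differ by at most $6m|E|/\Gamma$ on each weak edge. Summing over $x$ and averaging over $S$ proves the claim.

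Fix $\Gamma>1$ so large that
$$6m^2|E|/\Gamma\le\tfrac12\,\mu\min_{e\in E}w_e/\sigma .$$

*Step 2: cover the simplex.* For $t$ in the probability simplex on $E$, set $c_e(t)=\Gamma^{-|E|^2t_e}$. Define the closed sets
$$C_e=\big\{t:\ \Lambda_e(c(t))\le\tfrac72\,\mu\,w_e/\sigma\big\}.$$
We check the hypothesis of (F4).

If every coordinate of $t$ is positive, apply Lemma 7 with singleton blocks.

Otherwise the smallest coordinate is zero and the largest is at least $1/|E|$. Two consecutive coordinates in sorted order then differ by at least $|E|^{-2}$. Declare the edges above this gap weak and the others strong. Step 1 applies, there is at least one weak edge, and every weak edge has $t_e>0$. If there is only one block, every weak edge has contracted load zero. If there are several, Lemma 7 gives an edge between blocks, necessarily weak, with contracted load at most $3\mu w_e/\sigma$. In both cases Step 1 shows that $t\in C_e$ for a weak edge $e$.

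By (F4), some $t$ belongs to every $C_e$. The weights $c(t)$ satisfy (9). The loads involve neither the labeling nor the realized set $S$, so the weights depend on neither. ∎

### A.6 Homogeneous graphs (Proposition 6)

Use the original weights and a single piece. The length of the loop-erased walk from $x$ is at most the number of distinct nodes visited before the first label. Listing the nodes in order of first visit shows that this number has mean $(m-n)/(n+1)$. By (F2),
$$\sum_e\Lambda_e\le\frac{m(m-n)}{n+1}.$$

Loads are constant on the edge orbits of the automorphism group. In a vertex-transitive graph each edge orbit touches every node, so it has at least $m/2$ edges. In the edge-transitive case the single orbit has $md/2$ edges. Thus $\Lambda_e\le2(m-n)/(n+1)$, with a further factor $1/d$ in the second case. Substituting into (8) and dividing by $m-n$ gives both bounds. ∎
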